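# How small can the reference sample be? A sharp threshold for inference on joint associations from marginal associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Frostig and Heller derived the limiting distribution of joint regression coefficients computed from marginal associations and a reference panel, for a fixed number $p$ of covariates. We let $p$ be proportional to the panel size $n_r$. We assume no sparsity, and we restrict the covariates only through their second and fourth moments. The required panel size is an effective dimension $p_{\rm eff}\ge p$. If $p_{\rm eff}/n_r$ stays below one and the original study is large relative to $p$, a polynomial-time estimator is asymptotically normal, with an explicit variance that can be estimated consistently. For populations that are mixtures of Gaussian groups and a very large original study, both the threshold and the variance are optimal. In particular, when $p<n_r\le p_{\rm eff}$ the panel correlation matrix is invertible, yet no estimator is locally uniformly $\sqrt{n_r}$-consistent.

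## 1 Introduction

Consider the linear model

$$y_o=X_o\beta+\epsilon,\tag{1}$$

where $X_o$ is an $n_o\times p$ matrix with standardized columns and the errors have variance $\sigma^2$. A genome-wide association study (GWAS) typically releases only the marginal associations $\hat\beta^m_o=X_o'y_o/n_o$. The correlation matrix $R$ of the covariates must then be learned from a reference panel of $n_r$ other individuals. Yang et al. (2012) proposed $\hat\beta_{mc}=\hat R_r^{-1}\hat\beta^m_o$, where $\hat R_r$ is the panel correlation matrix. For fixed $p$, finite fourth moments and $n_r/n_o\to c$, Frostig and Heller (2022, Theorem 3.1) showed that

$$\sqrt{n_r}(\hat\beta_{mc}-\beta)\xrightarrow{d}N_p\big(0,\;c\sigma^2R^{-1}+(1+c)(\beta'\otimes R^{-1})\mathbf V_R(\beta\otimes R^{-1})\big).\tag{2}$$

Here $\mathbf V_R$ is the asymptotic covariance of the vectorized sample correlation matrix.

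A panel may contain a few hundred individuals, and a region a comparable number of variants. In that case (2) does not apply: the bias of $\hat\beta_{mc}$ matters once $p$ is of order $\sqrt{n_r}$.

Existing results for larger $p$ fall into two groups. The first imposes structure. Li, Cai and Li (2022) give confidence intervals from marginal statistics and a panel, for Gaussian covariates with sparse $\beta$ and a sparse column of $R^{-1}$. Fu et al. (2024) prove limit theorems for panel-based ridge predictions when $p\asymp n_r$ and the covariates are linear images of independent variables. Bilinear forms of sample resolvents have been analyzed under that model (Bai, Miao and Pan, 2007) and under elliptical models (Yin and Zhou, 2023). With individual-level data and independent components, Lu (2026) finds the minimax rate when the dimension is a multiple, larger than one, of the sample size. That rate is slower than the parametric rate.

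The second group allows general covariate distributions and removes bias with higher-order U-statistics (Liu et al., 2017). For bilinear forms of an inverse Gram matrix based on $n$ observations, Liu et al. (2026) prove asymptotic normality when $p\lesssim n/\log^3n$. Chang and Kuchibhotla (2026) prove it under fourth moments when $p\log^2(en)=o(n)$. Theirs is the closest result to ours, and the widest published range we know of under such assumptions.

We determine the panel size needed for inference, including its leading constant. Theorem 3.1 extends (2) to all panels with $\limsup p_{\rm eff}/n_r<1$, where $p_{\rm eff}$ is defined in (3). It accounts for the fact that each sample is standardized separately. Theorem 4.1 is a converse at every finite mixture of centered, well-conditioned Gaussian distributions. It shows that $p_{\rm eff}$ cannot be replaced by $p$.

Several ingredients come from earlier work. Unbiased estimation of a polynomial approximation to an inverse covariance appears in Kong and Valiant (2018). Products of estimators from independent blocks appear in Koltchinskii and Li (2026). Our computation uses the color-coding recursion of Alon, Yuster and Zwick (1995). The ideas of suppressing crossing pairings and of bounding tensors by their flattenings are developed in Bandeira et al. (2023, 2025). The main technical work here is a pairing bound with the exact exponential rate (Lemma 1) and the prior used for the converse.

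We give the assumptions in §2, the estimator and its distribution in §3, and the converse in §4. Limitations are discussed in §5. All proofs are in the supplementary material (SM).

## 2 Set-up and goal

The $n_o+n_r$ raw covariate vectors are independent copies of $X^*\sim P$, with unknown mean $\mu$, covariance $\Sigma$ and correlation matrix $R$. Let $d(\cdot)$ keep the diagonal of a matrix, and put

$$D=d(\Sigma),\qquad X=D^{-1/2}(X^*-\mu),\qquad Z=R^{-1/2}X,\qquad H=ZZ'-I .$$

The columns of $X_o$ are centered and scaled within the original study, so $\hat R_o=X_o'X_o/n_o$ is its sample correlation matrix. The errors are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2>0$. The analyst observes the raw panel and

$$\hat b:=\hat\beta^m_o=\hat R_o\beta+X_o'\epsilon/n_o .$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The *effective dimension* is

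$$p_{\rm eff}=\sup_{\|A\|_F=1}\mathbb E(Z'AZ)^2 .\tag{3}$$

All quantities may vary with $n_r\to\infty$, subject to the following assumptions.

- **A1.** The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda\ge1$.
- **A2.** The variables $(x'Z)^4$, $\|x\|=1$, and $\epsilon_1^2/\sigma^2$ are uniformly integrable over $x$ and $n_r$. Let $\kappa$ bound $\mathbb E(x'Z)^4$.
- **A3.** $\limsup p_{\rm eff}/n_r<1$ and $p/n_o\to0$.

For a fixed distribution these reduce to full rank, finite fourth moments and $n_o\to\infty$, as in (2). In the usual GWAS regime $n_r/n_o\to0$, the second part of A3 follows from the first.

Taking $A=I/\sqrt p$ in (3), and using $(Z'AZ)^2\le\|Z\|^2\|AZ\|^2$ with the Cauchy–Schwarz inequality, gives

$$p+\mathbb V(\|Z\|^2)/p\;\le\;p_{\rm eff}\;\le\;p+\{\kappa\,\mathbb V(\|Z\|^2)\}^{1/2}\le(1+\kappa)p .$$

Hence $p_{\rm eff}/p\to1$ exactly when $\mathbb V(\|Z\|^2/p)\to0$. In that case A3 allows every limiting ratio $p/n_r<1$.

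Our goal is inference on $a'\beta$ for a given unit vector $a$, such as a coordinate vector $e_l$. The plug-in estimator is unsuitable. Take $P=N(0,I)$, $a=\beta=e_1$, $\sigma=1$ and $n_o\ge n_r$. Then $1/(\hat R_r^{-1})_{11}$ has the ${\rm Beta}\{(n_r-p)/2,(p-1)/2\}$ distribution, so under A3

$$a'(\hat\beta_{mc}-\beta)=\frac{p-1}{n_r-p}+O_P(n_r^{-1/2}).$$

## 3 Inferring the joint effects above the threshold

Divide the panel into $K$ blocks of size $m=\lfloor n_r/K\rfloor$, discarding the remainder. Let $S_g$ be the unbiased sample covariance matrix of block $g$. For a tuple $\mathbf g=(g_0,\dots,g_{k-1})$ of distinct blocks, define

$$Q(\mathbf g)=d(S_{g_0})^{1/2}\Big\{\eta\sum_{l=0}^{k-1}(I-\eta S_{g_1})\cdots(I-\eta S_{g_l})\Big\}d(S_{g_0})^{1/2}.$$

The expression in braces is unbiased for a truncated Neumann series of $\Sigma^{-1}$. With "ave" denoting the average over all such tuples, the block-corrected estimator is

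$$\hat\Omega=\operatorname{ave}Q(\mathbf g),\qquad\hat\beta_{bc}=\hat\Omega\,\hat b .$$

The tuning parameters are required to satisfy, for large $n_r$,

$$0<\eta\le1/\Lambda,\qquad\eta k\ge C_0\log n_r,\qquad C_0k\le K\le n_r^{1/15}.\tag{4}$$

A fixed $\eta$ permits $K=O(\log n_r)$, and then the computation takes polynomial time (SM §S4). The choice $\eta=1/\log n_r$, $k=\lceil\log^3n_r\rceil$, $K=\lceil\log^4n_r\rceil$ needs no knowledge of the constants and takes quasi-polynomial time.

To describe the variance, for $a,b\in\mathbb R^p$ let $\bar a=R^{-1/2}a$, $\bar b=R^{-1/2}b$ and $r_l=R^{1/2}e_l$. Put

$$w_l=\tfrac12\{a_l(R^{-1}b)_l+b_l(R^{-1}a)_l\},\qquad\Psi=\tfrac12(\bar a\bar b'+\bar b\bar a')-\sum_lw_lr_lr_l',\qquad\psi=\langle\Psi,H\rangle .$$

Note that $\|r_l\|=1$ and $\sum_l|w_l|\le\|R^{-1}\|\|a\|\|b\|$. With $\mathcal K(A)=\mathbb E(HAH)$, define

$$v_1(a,b)=\mathbb E\psi^2,\qquad v_j(a,b)=\frac{\bar a'\mathcal K^j(\bar b\bar b')\bar a+\bar a'\mathcal K^j(\bar b\bar a')\bar b}{n_r^{\,j-1}}\quad(j\ge2),\qquad v=\sum_{j\ge1}v_j .$$

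Under A1–A3 the series converges geometrically. We write $Y_n\approx N(0,\sigma_n^2)$ if the bounded-Lipschitz distance between the two laws tends to zero.

**Theorem 3.1.** *Assume A1–A3 and (4), where $C_0$ is a sufficiently large constant depending only on $\Lambda$ and $\limsup p_{\rm eff}/n_r$. Let $s_n^2=\sigma^2/n_o+\|\beta\|^2(1/n_o+1/n_r)$. For every sequence of coefficient vectors $\beta$ and unit vectors $a$,*

$$a'(\hat\beta_{bc}-\beta)/s_n\approx N(0,\tau_n^2/s_n^2),$$

*where $\tau_n=O(s_n)$ and*

$$\tau_n^2=\frac{\sigma^2a'R^{-1}a+v_1(a,R\beta)}{n_o}+\frac{v(a,R\beta)}{n_r}+\frac{\sigma^2}{n_on_r}\sum_{l=1}^pv(a,r_l).\tag{5}$$

The proof is in SM §S1. Since (5) is a quadratic form in $a$, the Cramér–Wold device extends the theorem to any fixed number of contrasts.

Formula (5) has three consequences. First, $\psi$ with $b=R\beta$ is the influence function of $a'R^{-1}\hat R_o\beta$, so

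$$v_1(a,R\beta)=a'(\beta'\otimes R^{-1})\mathbf V_R(\beta\otimes R^{-1})a .$$

If $p=o(n_r)$, the terms $v_j$ with $j\ge2$ and the last term of (5) are negligible. The variance in (2) therefore remains valid for $\hat\beta_{bc}$ throughout this range.

Second, when $p\asymp n_r$ the higher terms contribute. For Gaussian covariates and $\gamma=p/n_r$, formula (S8) gives

$$v(a,R\beta)=v_1(a,R\beta)+\frac{\gamma}{1-\gamma}\{a'R^{-1}a\;\beta'R\beta+(a'\beta)^2\}+o(\|\beta\|^2).$$

Third, the last term of (5) is present when $\beta=0$. For Gaussian covariates with $p\asymp n_r$ it is of order $\sigma^2/n_o$. Thus, in contrast to fixed $p$, the panel adds variance even under the global null.

### 3.1 Estimating $\tau_n^2$

The statistic $a'\hat\Omega b$ is a U-statistic in the blocks. We use its unbiased variance estimator (see Wang and Lindsay, 2014),

$$\hat V(a,b)=(a'\hat\Omega b)^2-\operatorname*{ave}_{\mathbf g\cap\tilde{\mathbf g}=\emptyset}\{a'Q(\mathbf g)b\}\{a'Q(\tilde{\mathbf g})b\}.$$

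As in Frostig and Heller, we take the phenotype to have unit variance. Set

$$\hat\tau_n^2=\frac{(1-\hat b'\hat\Omega\hat b)\,a'\hat\Omega a}{n_o}+\Big(1+\frac{n_r}{n_o}\Big)\hat V(a,\hat b).$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1, if $\sigma^2+\beta'R\beta=1$, then $\hat\tau_n^2-\tau_n^2=o_P(s_n^2)$. If also $\liminf\tau_n/s_n>0$, then $a'(\hat\beta_{bc}-\beta)/\hat\tau_n\xrightarrow{d}N(0,1)$.*

The proof is in SM §S2.

**Remark 1.** The last condition excludes a degenerate limit. It holds if $v_1(a,R\beta)$ is at least a constant multiple of $\|\beta\|^2$. It also holds for weak signals, with $\|\beta\|^2(1+n_o/n_r)=O(\sigma^2)$.

## 4 Limits on inferring the joint effects

Consider a population made of $G$ groups, $P=\sum_{g=1}^G\pi_gN(0,\Sigma_g)$. The number $G$ and the weights $\pi_g>0$ are fixed. Each $\Sigma_g$ has eigenvalues in $[1/\Lambda,\Lambda]$, and the units are chosen so that $\sum_g\pi_g\Sigma_g=R$. Let $\|a\|=\|\beta\|=1$, and let the errors be $N(0,1)$.

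Let $\mathcal N_\varepsilon$ contain the pairs $(\tilde P,\tilde\beta)$, with $\tilde P=\sum_g\tilde\pi_gN(0,\tilde\Sigma_g)$, such that $|\tilde\pi_g-\pi_g|$, $\|\tilde\Sigma_g-\Sigma_g\|$ and $\|\tilde\beta-\beta\|$ are all at most $\varepsilon$. For an estimator $T$ based on the marginal associations and the raw panel, define

$$\alpha_n(T,\varepsilon,t)=\inf_{(\tilde P,\tilde\beta)\in\mathcal N_\varepsilon}\mathbb P\{\sqrt{n_r}\,|T-a'\tilde\beta|\le t\}.$$

The estimator may depend on the center $(P,\beta)$. The quantities $p_{\rm eff}$ and $v$ below refer to that center.

**Theorem 4.1.** *Let $p=O(n_r)$ and $n_o/(p\,n_r)\to\infty$. The following hold for all $\varepsilon,t>0$ and every sequence of estimators $T$.*

*(a) If $\liminf p_{\rm eff}/n_r\ge1$, then $\alpha_n(T,\varepsilon,t)\to0$.*

*(b) If $\limsup p_{\rm eff}/n_r<1$ and $v(a,R\beta)\to v_*$, then*

$$\limsup\alpha_n(T,\varepsilon,t)\le\mathbb P\{|N(0,v_*)|\le t\}.$$

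*Moreover, in case (b) the bound equals $\lim_{\varepsilon\downarrow0}\liminf\alpha_n(a'\hat\beta_{bc},\varepsilon,t)$.*

The proof is in SM §S3.

**Remark 2.** If $\Sigma_g=c_gR$, then $p_{\rm eff}=p\sum_g\pi_gc_g^2+O(1)$. Two equally frequent groups with $c_1=1/2$ and $c_2=3/2$ have threshold $1.25p$. A panel of size $1.2p$ is then too small, although it suffices for a Gaussian population with the same $R$. Other choices of $\pi_g$ and $c_g$ give any ratio $p_{\rm eff}/p\ge1$. So the constant 1 in A3 is sharp for every such ratio and every well-conditioned $R$.

## 5 Discussion

The reference-panel variance found by Frostig and Heller is the first term of a series whose terms decay at rate $p_{\rm eff}/n_r$ or faster. When this ratio stays below one, normal inference is possible without a model for the covariates. For Gaussian mixtures the sum of the series is the optimal variance, and its divergence rules out the parametric rate.

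The results have limitations. A1 and A2 exclude nearly collinear and very rare variants. The case $p\asymp n_o$ is not covered. The converse is proved for Gaussian mixtures and a very large original study, and we do not claim it at every distribution. Unlike Chang and Kuchibhotla (2026), we give no rate for the normal approximation. Finally, (4) was chosen for the proofs and the exponent in the running time is large. We have not studied finite-sample performance, and a fast implementation remains to be found.

# Supplementary material

## S1 Proof of Theorem 3.1

Write $n=n_r$, and fix $\rho\in[1/2,1)$ larger than $\limsup p_{\rm eff}/n$. Statements are for large $n$, so that $p\le n$. We assume $n=Km$; by (S2) below, replacing $n_r$ by $Km$ has a negligible effect on (5).

Let $B=D^{1/2}R^{1/2}$. Then $S_g=\Sigma+BE_gB'$, where, summing within block $g$,

$$E_g=\frac1m\sum_iH_i-\frac1{m(m-1)}\sum_{i\ne l}Z_iZ_l'.\tag{S1}$$

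We need some terminology. A *chain* of length $j\ge1$ is an expression $x'W_1A_1W_2\cdots A_{j-1}W_jy$. Here $x$, $y$ and the $A_i$ are deterministic, possibly complex, and of norm at most one. The prime is the plain transpose. The positions of the symmetric random matrices $W_i$ are called *slots*.

A *pairing* of $q$ chains divides their slots into pairs, with the two slots of each pair in different chains. Its *value* is the expected product of the chains when each pair is filled with its own independent copy of a matrix $W$. Two pairs are *doubly adjacent* if they lie in the same two chains and are neighbors in both. The connected components of this relation are called *ladders*. A ladder occupies an interval in each of its two chains, in the same or in reversed order.

**Lemma 1.** *Let $W=H/\sqrt n$ or $W=E_g/\sqrt K$. A pairing of $q$ chains with $\nu$ pairs and $t$ ladders has a value of modulus at most*

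$$C^t\rho^\nu n^{-q/2-(2t-q)/28}.$$

*Moreover, each $v_j(a,\cdot)$ is a nonnegative quadratic form, and for unit $a,b$,*

$$v_1\le C,\qquad v_j\le C(p/n)\rho^{j-2}\quad(j\ge2).\tag{S2}$$

In the next two lemmas $a$ and $b$ are deterministic unit vectors. Put $h(\mathbf g)=a'Q(\mathbf g)b-a'R^{-1}b$ and

$$U_1=\sqrt n\operatorname{ave}h(\mathbf g),\qquad U_2=n\operatorname*{ave}_{\mathbf g\cap\tilde{\mathbf g}=\emptyset}h(\mathbf g)h(\tilde{\mathbf g}).$$

For a tuple $\mathbf i=(i_1,\dots,i_j)$ of distinct panel members, let

$$\xi_{\mathbf i}=-n^{-1/2}\langle\Psi,H_{i_1}\rangle\quad(j=1),\qquad\xi_{\mathbf i}=(-1)^jn^{1/2-j}\,\bar a'H_{i_1}\cdots H_{i_j}\bar b\quad(j\ge2).$$

Summing over tuples of length at most $J$, set $F_1=\sum\xi_{\mathbf i}$ and $F_2=\sum_{\mathbf i\cap\tilde{\mathbf i}=\emptyset}\xi_{\mathbf i}\xi_{\tilde{\mathbf i}}$. For unit $x,y$ we have $\mathbb E(x'Hy)^2\le C$ and $\mathbb E\|Hx\|^2\le Cp$, so

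$$\mathbb E\xi_{\mathbf i}^2\le C_jn^{-j}.\tag{S3}$$

In either sum, terms with different index sets are uncorrelated.

**Lemma 2.** *For $r=1,2$, $\lim_{J\to\infty}\limsup_n\mathbb E|U_r-F_r|=0$.*

**Lemma 3.** *For fixed $J$ and uniformly bounded real $c_{\mathbf i}$, the sum $F=\sum c_{\mathbf i}\xi_{\mathbf i}$ satisfies $F\approx N(0,\mathbb VF)$. Also $\mathbb VF_1=\sum_{j\le J}v_j+o(1)$.*

The last lemma concerns the original study.

**Lemma 4.** *Assume A1, A2 and $p/n_o\to0$. Let $b=R\beta$, $u=R^{-1}a$ and $z=n_o^{-1}\sum_iX_i\epsilon_i$. Then $\|\hat R_o-R\|_F=O_P(p/\sqrt{n_o})$, $\|z\|=O_P(\sigma\sqrt{p/n_o})$, and*

$$\|\hat b-b-z\|=\{O_P(\|\beta\|)+o_P(\sigma)\}\sqrt{p/n_o},$$

$$u'(\hat b-b)=\frac1{n_o}\sum_i(\psi_i+u'X_i\epsilon_i)+o_P(s_n).$$

The lemmas are proved in §§S1.1–S1.4. We now prove the theorem. Lemmas 1–3 give

$$\sqrt n\,a'(\hat\Omega-R^{-1})b\approx N(0,v(a,b)).\tag{S4}$$

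This holds along every sequence of unit vectors $a,b$, and hence uniformly in them.

From here on take $b=R\beta$, and decompose

$$a'(\hat\beta_{bc}-\beta)=u'(\hat b-b)+a'(\hat\Omega-R^{-1})\hat b.\tag{S5}$$

The variables $\psi_i$ and $u'X_i\epsilon_i$ are uncorrelated, and A2 gives the Lindeberg condition. By Lemma 4, the first term of (S5) is therefore asymptotically normal on the scale $s_n$, with variance $\{\sigma^2a'R^{-1}a+v_1(a,b)\}/n_o$.

Lemma 4 also gives $\|\hat b\|=O_P(\sqrt n\,s_n)$ and $\|\hat b-b-z\|=o_P(\sqrt n\,s_n)$. Conditionally on the original study, (S4) shows that the second term of (S5) is asymptotically normal on the scale $s_n$, with variance $v(a,\hat b)/n$.

It remains to show that this variance is asymptotically nonrandom. Write $v(a,x)=x'Ax$, where $\|A\|\le C$ by (S2). Both $b'Az$ and the off-diagonal part of $z'Az=n_o^{-2}\sum_{i,l}\epsilon_i\epsilon_lX_i'AX_l$ have mean zero and standard deviation $O(\sqrt n\,s_n^2)$. The diagonal part is $\sigma^2p/n_o$ times an average of uniformly integrable i.i.d. variables. Hence

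$$\frac{v(a,\hat b)}n=\frac{v(a,b)}n+\frac{\sigma^2\operatorname{tr}(AR)}{n\,n_o}+o_P(s_n^2),\tag{S6}$$

and $\operatorname{tr}(AR)=\sum_lv(a,r_l)$. Conditioning in the characteristic function of (S5) now yields the normal limit with variance (5). The bound $\tau_n=O(s_n)$ follows from (S2). ∎

### S1.1 Proof of Lemma 1

*Bounds for one pair.* Contract $e\in\{0,\dots,4\}$ indices of the tensor $\mathbb EZ^{\otimes4}$ with complex unit vectors $x_1,\dots,x_e$. Let $\tilde Z$ be an independent copy of $Z$. By Hölder's inequality, the squared Frobenius norm of the result is

$$\mathbb E\Big[(Z'\tilde Z)^{4-e}\prod_{i\le e}(x_i'Z)\overline{(x_i'\tilde Z)}\Big]\le\kappa^{e/2}\{\mathbb E(Z'\tilde Z)^4\}^{1-e/4}\le\kappa^2p^{2-e/2}.$$

Here we used $\mathbb E|x_i'Z|^4\le\kappa$ and $\mathbb E(Z'\tilde Z)^4\le\kappa\mathbb E\|Z\|^4\le\kappa^2p^2$. A product of two Kronecker deltas, contracted in the same way, has norm at most $p^{1-e/4}$.

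By (S1),

$$n\,\mathbb E(W_{ij}W_{kl})=\mathbb E(Z_iZ_jZ_kZ_l)-\delta_{ij}\delta_{kl}+\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{m-1}.$$

In this display subscripts denote coordinates, and the last term is absent for $W=H/\sqrt n$. The operator $\mathcal K+\mathrm{Id}$ is positive semidefinite with norm $p_{\rm eff}\ge1$, so $\|\mathcal K\|\le p_{\rm eff}$. The last term changes $\mathcal K$ by at most $(p+1)/(m-1)=o(n)$ in norm. Thus:

1. Contracting $e$ indices of $\mathbb E(W\otimes W)$ with unit vectors leaves a tensor of Frobenius norm at most $Cp^{1-e/4}/n\le Cn^{-e/4}$.
2. $\|\mathbb E(WAW)\|_F\le\rho\|A\|_F$ for every $A$.

The case $e=2$ gives $\|\mathcal K(xy')\|_F\le C\sqrt p$ for unit $x,y$. Since $\mathcal K$ is self-adjoint, (S2) follows. For $j\ge2$, $2n^{j-1}v_j$ is the second moment of $\bar a'(H_1\cdots H_j+H_j\cdots H_1)\bar b$, which gives nonnegativity.

*The network.* Make each pair a vertex carrying the tensor $\mathbb E(W\otimes W)$, and draw an edge for each two consecutive slots of a chain. The value is the contraction of this network with the $2q$ end vectors. Each matrix $A_i$ can be absorbed into a neighboring tensor without affecting bounds 1 and 2. The graph has no loops. Two vertices share two edges exactly when they are doubly adjacent, and they never share more. Call all other edges *single*.

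Each ladder has four outer indices, and $2q$ of these carry end vectors. So there are $2t-q$ single edges.

In a ladder with $\ell\ge3$ vertices, the interior acts between the two end vertices as an operator of norm at most $\rho^{\ell-2}$, by bound 2. Absorb it into one end vertex. At most $2t$ vertices remain. No single edge joins two vertices of the same ladder, so each single edge is still the only edge between its endpoints.

A single edge meets at most six others. We can therefore choose at least $(2t-q)/7$ single edges with no common endpoints. Attach the end vectors and contract the chosen edges. Each such contraction is a matrix product, bounded by $\|M_1M_2\|_F\le\|M_1\|\|M_2\|_F$. The operator norm $\|M_1\|$ is computed by contracting one more index with a unit vector. By bound 1, each chosen edge therefore gains a factor $n^{-1/4}$.

The resulting network has no loops. Such a network is bounded by the product of the Frobenius norms of its tensors: merge two vertices along all their common edges, apply the Cauchy–Schwarz inequality, and repeat. The end vectors contribute $n^{-q/2}$, the chosen edges at most $n^{-(2t-q)/28}$, and the remaining factors at most $C^t\rho^\nu$. ∎

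### S1.2 Proof of Lemma 2

*Step 1: averages of chains.* Take $r\in\{1,2\}$ chains of total length $j\le2k$. Fill their slots with distinct $E_g$, and average their product over all choices from a given set of $K'\ge K-2$ blocks. The second absolute moment of this average equals $K^j/\{K'(K'-1)\cdots(K'-j+1)\}$ times a sum of values with $W=E_g/\sqrt K$. The sum is over all pairings of the $r$ chains with their conjugates. The prefactor is at most $(1-4/C_0)^{-j}$.

A pairing with $t\ge r$ ladders is determined by cutting the $r$ chains into $t$ intervals, and then ordering and orienting the intervals. There are at most $\binom j{t-r}t!\,2^t\le8^tj^{t-r}$ such pairings. Since $j\le n^{1/15}$, Lemma 1 bounds the sum of values by

$$\rho^jn^{-r}\sum_{t\ge r}C^t(jn^{-1/14})^{t-r}\le C\rho^jn^{-r}.$$

Fix $\rho_1\in(\rho,1)$, and take $C_0>4$ so large that $\rho/(1-4/C_0)\le\rho_1$. To a linear combination $f=c_0+\sum_ic_i\chi_i$ of chains $\chi_i$ of lengths $j_i\le k$, assign the weight

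$$[f]=\sqrt n\,|c_0|+\sum_i|c_i|\rho_1^{j_i/2},$$

and likewise for integrals of chains. Averaging over disjoint tuples of blocks, we obtain

$$\|\operatorname{ave}f_1\cdots f_r\|_{L^2}\le Cn^{-r/2}[f_1]\cdots[f_r].\tag{S7}$$

*Step 2: the Neumann series.* Put $x=B^{-1}d(S_{g_0})^{1/2}a$ and $y=B^{-1}d(S_{g_0})^{1/2}b$. For $i\ge1$ let $A_i=\eta B'B(I-\eta B'B)^{i-1}$. Expand each factor $I-\eta S_g=(I-\eta\Sigma)-\eta BE_gB'$. Relabeling $g_1,\dots,g_{k-1}$ within a term does not change $U_1$ or $U_2$. So $a'Q(\mathbf g)b$ may be replaced by

$$\sum_{j=0}^{k-1}(-1)^j\sum_{i_0+\dots+i_j\le k}x'A_{i_0}E_{g_1}A_{i_1}\cdots E_{g_j}A_{i_j}y .$$

Let $A(\zeta)=\sum_{i\ge1}\zeta^iA_i$. Its eigenvalues are $\zeta\lambda/\{1-\zeta(1-\lambda)\}$ with $\lambda\in[\eta/\Lambda,1]$. Hence $A(1)=I$, and

$$\|A(\zeta)\|\le\frac{1+\delta}{1-\delta}\qquad\text{for }|\zeta|\le1+\delta\eta/\Lambda .$$

Fix $\delta\in(0,1)$ with $\sqrt{\rho_1}(1+\delta)/(1-\delta)<1$.

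The inner sum above collects the coefficients of degree at most $k$ of $\Phi_j(\zeta)=x'A(\zeta)E_{g_1}A(\zeta)\cdots E_{g_j}A(\zeta)y$. By Cauchy's formula it equals

$$\Phi_j(1)-\frac1{2\pi\mathrm i}\oint_{|\zeta|=1+\delta\eta/\Lambda}\frac{\Phi_j(\zeta)}{\zeta^{k+1}(\zeta-1)}\,d\zeta .$$

Given block $g_0$, the total weight of the integrals is at most $C\sqrt n\,\eta^{-1}e^{-\delta\eta k/(2\Lambda)}\|x\|\|y\|$. For $C_0\ge2\Lambda/\delta$ this is at most $Cn^{-1/3}\|x\|\|y\|$, because $\eta^{-1}\le k\le n^{1/15}$.

*Step 3: standardization.* Let $\delta_l=r_l'E_{g_0}r_l$, so that $\mathbb E\delta_l^2\le C/m$ and $x=R^{-1/2}\operatorname{diag}(\sqrt{1+\delta_l})\,a$. We have $|\sqrt{1+\delta_l}-1|\le|\delta_l|$ and $|\sqrt{1+\delta_l}-1-\delta_l/2|\le\delta_l^2/2$. Therefore

$$\mathbb E\|x-\bar a\|^2+\mathbb E\|y-\bar b\|^2+\mathbb E\Big|x'y-\bar a'\bar b-\sum_lw_l\delta_l\Big|\le C/m .$$

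Define

$$h^\circ(\mathbf g)=\sum_lw_lr_l'E_{g_0}r_l+\sum_{j=1}^{k-1}(-1)^j\bar a'E_{g_1}\cdots E_{g_j}\bar b .$$

Compute weights conditionally on block $g_0$, with $h$ in the form given by Step 2. Then $\mathbb E[h-h^\circ]=O(n^{-1/3})$ and $\mathbb E[h]+\mathbb E[h^\circ]=O(\sqrt K)$, where the brackets denote weights. Apply (S7) conditionally on the $r$ leading blocks, which are independent. Replacing $h$ by $h^\circ$ changes $U_r$ by $O(n^{-1/3}\sqrt K)=o(1)$ in $L^1$.

*Step 4: truncation.* Unconditionally, $h^\circ$ is a combination of chains with bounded weight. Its terms of length greater than $J$ have weight $O(\rho_1^{J/2})$. By (S7), dropping them changes $U_r$ by $O(\rho_1^{J/2})$ in $L^2$.

Now fix $J$, and drop the second term of (S1). That term has bilinear forms with second moment $O(m^{-2})$, against $O(m^{-1})$ for the first term. A product of $r$ chains with $j$ slots therefore changes by a variable with second moment $O(p^{j-r}m^{-j-1})$. Terms with different sets of blocks are uncorrelated, so the change in $U_r$ has second moment $O(n^rK^{-j}p^{j-r}m^{-j-1})=O(1/m)$.

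What remains is $F_r$ restricted to individuals in distinct blocks, with coefficients $1+O(1/K)$. The omitted tuples form a fraction $O(1/K)$ of all tuples. By (S3) they are negligible in $L^2$. ∎

### S1.3 Proof of Lemma 3

*Variance.* For $j\ge2$, two chains of length $j$ have exactly two pairings with one ladder: the identity and the reversal. These contribute $v_j+o(1)$ to $\mathbb VF_1$. The other pairings contribute $o(1)$ by Lemma 1. The term $j=1$ contributes $v_1$.

*Gaussian matrices.* Replace the $H_i$ by independent centered Gaussian matrices with the same covariance. Each $\xi_{\mathbf i}$ is $n^{(1-j)/2}$ times a combination of chains in $H_i/\sqrt n$ whose absolute coefficients have bounded sum. By Wick's formula, the $q$th cumulant of $F$ is a sum over pairings that connect all $q$ chains. No pair lies within a chain, because its indices are distinct.

A pairing with $\nu$ pairs carries the factor $n^{q/2-\nu}$ and has at most $n^\nu$ choices of indices. Connectedness forces $t\ge q-1$. By Lemma 1 the cumulant is $O(n^{-(q-2)/28})$, which vanishes for $q\ge3$. This proves the claim for Gaussian matrices.

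*Replacement.* We use Lindeberg's method for multilinear forms, as in Mossel et al. (2010). Consider any hybrid in which some of the $H_i$ are Gaussian. Let $\Delta_i$ be the sum of the terms of $F$ containing index $i$. It is linear in the $i$th matrix. For a test function with three bounded derivatives, Taylor's formula bounds the total replacement error by a sum of $2n$ terms of the form $C\,\mathbb E\min(\Delta_i^2,|\Delta_i|^3)$. So it suffices to show that $n\Delta_i^2$ is uniformly integrable.

For unit $x,y$, the variables $(x'Hy)^2$ and $\|Hx\|^2/n$ are at most a constant times $1+(x'Z)^4+(y'Z)^4+p^{-1}\sum_l(e_l'Z)^4$. They are uniformly integrable by A2. So are their Gaussian versions, which have bounded second moments.

Multiply out a chain from the right, normalizing the vector at each step. This bounds $n^j\xi_{\mathbf i}^2$ by a constant times a product of $j$ factors, each uniformly integrable given the earlier ones. Hence $n^j\xi_{\mathbf i}^2$ is uniformly integrable. For $j=1$ the same follows by convexity.

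Split $n^{j/2}\xi_{\mathbf i}$ into its parts below and above a level $M$ in absolute value. Apply $\prod_{l\in\mathbf i}(1-\mathbb E_l)$ to both parts, where $\mathbb E_l$ integrates out the $l$th matrix. This operator fixes $\xi_{\mathbf i}$. By orthogonality, the upper parts contribute to $\sqrt n\Delta_i$ a variable whose $L^2$ norm tends to zero uniformly as $M\to\infty$. The lower parts of length $j$ contribute a variable with fourth moment $O(M^4)$. Indeed, in a nonzero term of that moment every index other than $i$ appears at least twice, which leaves $O(n^{2(j-1)})$ terms, each $O(M^4n^{-2(j-1)})$. This proves uniform integrability. ∎

### S1.4 Proof of Lemma 4

Write $N=n_o$. Let $R+E$ be the sample covariance, with divisor $N$, of the $X_i$ in the original study. Put $\Delta=d(R+E)^{-1/2}-I$.

For deterministic unit $x,y$ we have $\mathbb E(x'Ey)^2\le C/N$. Hence $\|E\|_F=O_P(p/\sqrt N)$, and both $\|Ex\|$ and $\|d(E)\|_F$ are $O_P(\sqrt{p/N})=o_P(1)$. With probability tending to one, $|\Delta_{ll}|\le C|E_{ll}|$ and $|\Delta_{ll}+E_{ll}/2|\le CE_{ll}^2$ for all $l$. In particular $\|\Delta x\|=O_P(N^{-1/2})$ and $\|\Delta\|_F=O_P(\sqrt{p/N})$.

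Now

$$\hat R_o-R=(E+\Delta R+R\Delta)+\Delta E+E\Delta+\Delta(R+E)\Delta .$$

The bounds above give $\|\hat R_o-R\|_F=O_P(p/\sqrt N)$ and $\|(\hat R_o-R)\beta\|=O_P(\|\beta\|\sqrt{p/N})$. Between $u'$ and $\beta$, the first bracket equals $N^{-1}\sum_i\psi_i+O_P(\|\beta\|/N)$. The other terms are $\|\beta\|\,O_P(\sqrt p/N+p/N^{3/2})=o_P(s_n)$.

Finally, $X_o'\epsilon/N=(I+\Delta)(z-\bar X\bar\epsilon)$, where the bars denote sample means. We have $\mathbb E\|z\|^2=\sigma^2p/N$ and $\|\bar X\bar\epsilon\|=O_P(\sigma\sqrt p/N)$. So $X_o'\epsilon/N-z$ has norm $o_P(\sigma\sqrt{p/N})$, and its inner product with $u$ is $O_P(\sigma\sqrt p/N)=o_P(s_n)$. ∎

## S2 Proof of Theorem 3.2

We first show that $n\hat V(a,b)-v(a,b)\to0$ in probability for deterministic unit $a,b$. We have $n\hat V=U_1^2-U_2$. By Lemma 2 and (S2), it suffices to show that $F_1^2-F_2=\sum_{j\le J}v_j+o_P(1)$ for fixed $J$.

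Divide the panel into a fixed number $M$ of nearly equal parts. For $A\subset\{1,\dots,M\}$ with $1\le|A|\le J$, let $\Xi_A$ be the sum of $\xi_{\mathbf i}$ over tuples with one index in each part of $A$ and no other indices. The $\Xi_A$ are uncorrelated, with variances $\sigma_A^2\le C_JM^{-|A|}$. By Lemma 3, along subsequences they converge jointly to independent normal variables.

A fraction $O(1/M)$ of tuples has two indices in one part. By (S3), both $F_1-\sum_A\Xi_A$ and $F_2-\sum_{A\cap\tilde A=\emptyset}\Xi_A\Xi_{\tilde A}$ have second moment $O(1/M)$. Thus $F_1^2-F_2$ is within $O(M^{-1/2})$ in $L^1$ of $\sum_{A\cap\tilde A\ne\emptyset}\Xi_A\Xi_{\tilde A}$. For independent normal $\Xi_A$, this sum has mean and variance

$$\sum_A\sigma_A^2=\mathbb VF_1+O(1/M),\qquad2\sum_{A\cap\tilde A\ne\emptyset}\sigma_A^2\sigma_{\tilde A}^2=O(1/M).$$

Letting $n\to\infty$ and then $M\to\infty$ proves the claim.

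Now let $b=R\beta$ and condition on the original study. The normalization gives $1/n_o=O(s_n^2)$, and Lemma 4 gives $\|\hat b-b\|=o_P(1)$. By (S4), $1-\hat b'\hat\Omega\hat b=\sigma^2+o_P(1)$ and $a'\hat\Omega a=a'R^{-1}a+o_P(1)$.

By the claim and (S6), $\hat V(a,\hat b)$ equals the last two terms of (5) up to $o_P(s_n^2)$. By (S2),

$$\frac n{n_o}\hat V(a,\hat b)=\frac{v_1(a,b)+o_P(1)}{n_o}+O\Big(\frac p{n_o}\frac{\|\hat b\|^2}n\Big)=\frac{v_1(a,b)}{n_o}+o_P(s_n^2).$$

Adding the terms proves the first assertion. The second follows from Slutsky's theorem. ∎

## S3 Proof of Theorem 4.1

Notation introduced in this section is local to it. Let $n=n_r$, $b=R\beta$ and $\Gamma_g=R^{-1/2}\Sigma_gR^{-1/2}$. We use three known facts. In the first two, $f$ is a $C^2$ function of a standard Gaussian vector.

- The Poincaré inequality: $\mathbb Vf\le\mathbb E\|\nabla f\|^2$.
- If $\mathbb Ef^4<\infty$, the total variation distance from $f$ to $N(\mathbb Ef,\mathbb Vf)$ is at most $2\sqrt5\,(\mathbb E\|\nabla f\|^4\,\mathbb E\|\nabla^2f\|^4)^{1/4}/\mathbb Vf$ (Chatterjee, 2009, Theorem 2.2).
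- For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

Call a sequence $f$ *regular* if $\mathbb E\|\nabla f\|^4=O(1)$ and $\mathbb E\|\nabla^2f\|^4\to0$. By the first two facts, centered regular sequences are jointly asymptotically normal. Integrating out some coordinates preserves regularity, by Jensen's inequality.

*Step 1: the series for a mixture.* Wick's formula gives $\mathcal K=\mathcal K_0+\mathcal K_1$, where

$$\mathcal K_0(A)=\sum_g\pi_g\langle\Gamma_g,A\rangle\Gamma_g,\qquad\mathcal K_1(A)=\sum_g\pi_g\Gamma_g(A+A')\Gamma_g-A .$$

The map $\mathcal K_1$ is self-adjoint, and it is bounded for both the operator and Frobenius norms. Between rank-one matrices of bounded norm, a word of fixed length with $i$ factors $\mathcal K_0$ is therefore $O(p^{\max(i-1,0)})$.

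Define $M_{gh}=\sqrt{\pi_g\pi_h}\operatorname{tr}(\Gamma_g\Gamma_h)/n$, and let $(x_g,y_g,z_g)=\sqrt{\pi_g}\,(\bar a'\Gamma_g\bar a,\ \bar b'\Gamma_g\bar b,\ \bar a'\Gamma_g\bar b)$. For fixed $j\ge2$ we obtain

$$v_j=x'M^{j-1}y+z'M^{j-1}z+O(1/n),\qquad p_{\rm eff}=n\|M\|+O(1).\tag{S8}$$

The matrix $M$ is positive semidefinite with positive entries, and $x_g,y_g\ge c>0$. So $v_j\ge c^2\operatorname{tr}M^{j-1}-o(1)\ge c^2\|M\|^{j-1}-o(1)$.

Fix $J$, and pass to a subsequence on which $\alpha_n\to\alpha$ and $\sum_{j\le J}v_j\to\mathcal I$. We will show that

$$\alpha\le\mathbb P\{|N(0,\mathcal I)|\le t\}.\tag{S9}$$

In case (a), $\mathcal I\ge c^2(J-1)$. In case (b), $\mathcal I\to v_*$ as $J\to\infty$, by (S2). Both bounds therefore follow from (S9), and we may assume $\mathcal I>0$.

For attainment, apply Theorem 3.1 along arbitrary sequences in $\mathcal N_\varepsilon$, with $\varepsilon$ small. There $n\tau_n^2=v+o(1)$. Each fixed $v_j$ differs from its value at the center by $O(\varepsilon)+o(1)$. This follows from (S8) and from $v_1=\sum_g\pi_g[\langle\Psi,\Gamma_g\rangle^2+2\operatorname{tr}\{(\Psi\Gamma_g)^2\}]$, since $\Psi$ changes by $O(\varepsilon)$ in nuclear norm. The tail of the series is uniformly small by (S2). This proves the last assertion of the theorem.

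*Step 2: removing the original study.* Let $\mathcal P$ be the set of mixtures within $\varepsilon'\le\varepsilon$ of $P$. Take $\varepsilon'$ so small that A1 and A2 hold uniformly on $\mathcal P$, and that the correlation matrix $\tilde R$ of each $\tilde P\in\mathcal P$ satisfies $\|\tilde R^{-1}b-\beta\|\le\varepsilon/2$.

Put $\delta=\{p/(n\,n_o)\}^{1/4}$, and draw $\tilde\beta=\tilde R^{-1}(b+\delta\xi)$ with $\xi\sim N(0,I)$. Since $\delta\sqrt n\to0$, the pair $(\tilde P,\tilde\beta)$ lies in $\mathcal N_\varepsilon$ with probability tending to one. Also $a'\tilde\beta=a'\tilde R^{-1}b+o_P(n^{-1/2})$.

Given $(X_o,\epsilon)$, the vector $\hat b$ is Gaussian with covariance $\delta^2\hat R_o\tilde R^{-2}\hat R_o$. By Lemma 4, its mean is within $O_P(\sqrt{p/n_o})=o_P(\delta)$ of $b$, and $\|\hat R_o\tilde R^{-1}-I\|_F=o_P(1)$. The formula for the Gaussian Kullback–Leibler divergence then shows that the law of $\hat b$ is within $o(1)$ of $N(b,\delta^2I)$ in total variation, uniformly on $\mathcal P$.

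Give $T$ an independent draw from $N(b,\delta^2I)$ in place of $\hat b$. The resulting randomized estimator $T^\circ$ uses only the panel and satisfies

$$\liminf_n\inf_{\mathcal P}\mathbb P\{\sqrt n\,|T^\circ-a'\tilde R^{-1}b|\le t_1\}\ge\alpha\qquad\text{for every }t_1>t.\tag{S10}$$

*Step 3: a prior.* Fix a large integer $L$. Below, constants do not depend on $L$, and $o(1)$ refers to $n\to\infty$ with $L$ and $J$ fixed.

Draw $Ln$ i.i.d. group labels from $\pi$, with frequencies $\pi^*$. Let $m_g=\lceil\pi_gn+n^{2/3}\rceil$ and $N_g=Lm_g$. Independently draw $N_g\times p$ matrices $Y_g$ with i.i.d. $N(0,\Gamma_g)$ rows. Set

$$\Gamma_g^*=Y_g'Y_g/N_g,\qquad P^*=\sum_g\pi_g^*N(0,R^{1/2}\Gamma_g^*R^{1/2}).$$

By the singular value bound, $\|\Gamma_g^*-\Gamma_g\|$ is $O(L^{-1/2})$ in every $L^q$ and with probability tending to one. Thus $\mathbb P(P^*\in\mathcal P)\to1$ for large $L$.

Let $\mathcal O$ consist of the first $n$ labels and the first $m_g$ rows of each $Y_g$. A panel from $P^*$ can be generated from $\mathcal O$, as follows.

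For the labels, sample $n$ indices with replacement from $\{1,\dots,Ln\}$, and rename the distinct indices $1,2,\dots$ in order of appearance. By exchangeability, the corresponding labels are i.i.d. $\pi^*$ given $\pi^*$. They all belong to $\mathcal O$.

For the covariates, take an independent $m_g\times N_g$ standard Gaussian matrix $W$. Given $Y_g$, the rows of $WY_g/\sqrt{N_g}$ are i.i.d. $N(0,\Gamma_g^*)$. Write $W=(WW')^{1/2}W_0$, where $W_0$ has Haar-distributed orthonormal rows and is independent of $WW'$. Given $\Gamma_g^*$, rotation invariance shows that $W_0Y_g$ has the law of the first $m_g$ rows of $Y_g$. So left-multiplying those rows by $(WW'/N_g)^{1/2}$ gives $m_g$ vectors that are i.i.d. $N(0,\Gamma_g^*)$ given $\Gamma_g^*$. Multiply them by $R^{1/2}$. With probability tending to one, no group needs more than $m_g$ of them.

We may therefore treat $T^\circ$ as a function of $\mathcal O$ and independent randomness. Let $R^*$ be the correlation matrix of $P^*$.

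**Lemma 5.** *There are mean-zero functions $S$ and $\Theta$ of $(\pi^*,\Gamma_1^*,\dots,\Gamma_G^*)$ with the following properties. Each is a regular function of the Gaussian variables plus $n^{-1/2}$ times a sum of bounded centered functions of the individual labels. For large $L$,*

$$\sqrt n\,a'(R^*)^{-1}b=\text{a nonrandom term}+\Theta+o_P(1),$$

$$\mathbb V\{\mathbb E(S\mid\mathcal O)\}\to\mathcal I,\qquad\mathbb E\operatorname{Cov}(S,\Theta\mid\mathcal O)=\mathcal I+O(L^{-1/2})+o(1).$$

The proof is in §S3.1.

*Step 4: reweighting the prior.* Let $\bar S=\mathbb E(S\mid\mathcal O)$ and $V=(S,\Theta)-\mathbb E\{(S,\Theta)\mid\mathcal O\}$. Let $\tilde V$ be the copy of $V$ obtained by redrawing everything outside $\mathcal O$. The three blocks $\bar S$, $V$ and $\tilde V$ are uncorrelated. By regularity and the central limit theorem for the labels, along a subsequence they converge to independent normal blocks.

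Let $(c_{ij})$ be the limiting covariance matrix of $V$. Then $c_{12}=\mathcal I+O(L^{-1/2})$, which is positive for large $L$. For bounded continuous $f$, we have $\mathbb E[\mathbb E\{f(V)\mid\mathcal O\}^2]=\mathbb Ef(V)f(\tilde V)$. It follows, as in Hoeffding (1952), that the conditional law of $V$ converges in probability to $N(0,(c_{ij}))$.

Let $\phi\ge0$ be continuous with compact support. Since $S$ is a function of the parameter, we can average (S10) over the prior with weight $\phi(S)$. Then condition on $\mathcal O$ and the added randomness. For every $t_1>t$, the limiting variables satisfy

$$\alpha\,\mathbb E\phi(\bar S+V_1)\le\mathbb E\sup_{u\in\mathbb R}\mathbb E\big[\phi(\bar S+V_1)\mathbf 1\{|V_2-u|\le t_1\}\,\big|\,\bar S\big].\tag{S11}$$

Passage to the limit is uniform in $u$ and $\bar S$, because $\phi$ is uniformly continuous and the limit of $V_2$ has no atoms.

By monotone approximation, (S11) also holds for $\phi(s)=e^{\lambda s^2/2}$ with $0<\lambda<1/(\mathcal I+c_{11})$. Under this weight and given $\bar S$, the vector $V$ is still Gaussian, and $V_1$ has variance $c_{11}/(1-\lambda c_{11})$. The regression of $V_2$ on $V_1$ is unchanged. So $V_2$ has variance at least

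$$\sigma_\lambda^2=\frac{c_{12}^2}{c_{11}(1-\lambda c_{11})}.$$

Thus (S11) gives $\alpha\le\mathbb P\{|N(0,\sigma_\lambda^2)|\le t_1\}$. As $\lambda\uparrow1/(\mathcal I+c_{11})$,

$$\sigma_\lambda^2\to\frac{c_{12}^2(\mathcal I+c_{11})}{c_{11}\mathcal I}\ge\frac{c_{12}^2}{\mathcal I}.$$

Letting $L\to\infty$ and $t_1\downarrow t$ proves (S9). ∎

### S3.1 Proof of Lemma 5

*Definition of $\Theta$.* Choose smooth compactly supported functions $f_1$ and $f_2$ equal to $1/x$ and $\sqrt x$ on $[1/2,2]$. For a symmetric matrix $\Delta$, set

$$D_\Delta=\operatorname{diag}(1+r_l'\Delta r_l),\quad\Omega_\Delta=R^{-1/2}f_1(I+\Delta)R^{-1/2},\quad\vartheta(\Delta)=a'f_2(D_\Delta)\Omega_\Delta f_2(D_\Delta)b .$$

For $\|\Delta\|\le1/2$, $\vartheta(\Delta)$ equals $a'\tilde R^{-1}b$, where $\tilde R$ is the correlation matrix of $R^{1/2}(I+\Delta)R^{1/2}$. Writing $f_i(A)=\int\hat f_i(s)e^{\mathrm isA}ds$ shows that the first three derivatives of $\vartheta$ are bounded with respect to the operator norm, uniformly in $p$. The first derivative at zero is $\dot\vartheta_0=-\langle\Psi,\cdot\rangle$.

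From now on let $\Delta=\sum_g\pi_g\Gamma_g^*-I$. In a unit direction of the underlying standard Gaussian vector, the first and second derivatives of $\Gamma_g^*$ and $\Delta$ have Frobenius norms at most

$$C\omega/\sqrt{Ln}\quad\text{and}\quad C/(Ln).\tag{S12}$$

Here $\omega=\max_g\|Y_g\|/\sqrt{N_g}$ has bounded moments of all orders. So $\sqrt n\,\vartheta(\Delta)$ is regular. With $c_g=\mathbb E\dot\vartheta_\Delta[\Gamma_g^*]$, define

$$\Theta=\sqrt n\Big\{\vartheta(\Delta)-\mathbb E\vartheta(\Delta)+\sum_g(\pi_g^*-\pi_g)c_g\Big\}.$$

By the Poincaré inequality, $\dot\vartheta_\Delta[\Gamma_g^*]=c_g+o_P(1)$ and $\mathbb V\Theta=O(1/L)$. A Taylor expansion in $\pi^*-\pi$ gives the stated representation of $a'(R^*)^{-1}b$.

*Definition of $S$.* Let

$$T_1=\sqrt n\Big\{\langle\Psi,\Delta\rangle+\sum_g(\pi_g^*-\pi_g)\langle\Psi,\Gamma_g\rangle\Big\}.$$

For $j\ge2$, let $T_j$ be the projection of $\sqrt n\,\bar a'\Delta^j\bar b$ on the Hermite polynomials of total degree $2j$. Set $S=\sum_{j\le J}(-L)^jT_j$.

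The $q$th Hermite polynomial is $\mathbb E(x+\mathrm i\xi)^q$ with $\xi\sim N(0,1)$. Hence, averaging over independent copies $\tilde Y_g$,

$$T_j=\sqrt n\,\mathbb E_{\tilde Y}\;\bar a'\Big\{\sum_g\frac{\pi_g}{N_g}(Y_g+\mathrm i\tilde Y_g)'(Y_g+\mathrm i\tilde Y_g)\Big\}^j\bar b .$$

Each derivative of this expression gains a factor of order $n^{-1/2}$, so $T_j$ is regular. It is unchanged when $Y_g$ is multiplied on the left by an orthogonal matrix, so it is a function of the $\Gamma_g^*$.

*Variances.* We claim that

$$\mathbb VT_j=L^{-j}v_j+o(1),\qquad\mathbb V\{\mathbb E(T_j\mid\mathcal O)\}=L^{-2j}v_j+o(1).\tag{S13}$$

For $j=1$, this is the decomposition of $\mathbb V\psi$ into within-group and between-group parts.

For $j\ge2$, the $2j$ Gaussian factors of $\bar a'(I+\Delta)^j\bar b$ form a path. Its links alternate between $j$ shared row indices and $j-1$ shared column indices. By Wick's formula, $\mathbb VT_j$ is a sum over bijections between the factors of two such paths.

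A bijection creates at most $j$ cycles of row indices and at most $j-1$ cycles of column indices, and each cycle contributes a factor of order at most $n$. Both maxima are reached only if the bijection preserves all links, that is, for the identity and the reversal. The normalization is of order $n^{1-2j}$, so all other bijections contribute $o(1)$.

Since $\pi_g^2/N_g\sim\pi_g/(Ln)$, the two leading bijections give $L^{-j}(x'M^{j-1}y+z'M^{j-1}z)+o(1)$. By (S8) this is $L^{-j}v_j+o(1)$. Conditioning on $\mathcal O$ deletes every term containing an unobserved row, which divides each of the $j$ row sums by $L$. This proves (S13).

The $T_j$ are uncorrelated, and so are their conditional expectations. Therefore $\mathbb V\{\mathbb E(S\mid\mathcal O)\}\to\mathcal I$.

*Covariances.* We claim that

$$\operatorname{Cov}(\Theta,T_j)=(-L)^{-j}v_j+O(L^{-j-1/2})+o(1).\tag{S14}$$

For $j=1$, we have $\|\dot\vartheta_\Delta-\dot\vartheta_0\|\le C\|\Delta\|$ and $c_g=-\langle\Psi,\Gamma_g\rangle+O(L^{-1/2})$. With (S12) and the Poincaré inequality, this gives $\mathbb V(\Theta+T_1)=O(L^{-2})$. Then (S14) follows from (S13).

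For $j\ge2$, $T_j$ is uncorrelated with the labels and with polynomials in $\Delta$ of degree less than $j$. We first remove the standardization. Let

$$\vartheta^\circ(\Delta)=a'\Omega_\Delta b,\qquad w_l^*=\tfrac12\{a_l(\Omega_\Delta b)_l+b_l(\Omega_\Delta a)_l\}.$$

By the product rule and (S12), the gradient of $\sqrt n\{\vartheta-\vartheta^\circ-\sum_l(\mathbb Ew_l^*)r_l'\Delta r_l\}$ has norm at most

$$C\omega\,(\|D_\Delta-I\|+\|w^*-\mathbb Ew^*\|).$$

This tends to zero in $L^2$, since all factors have bounded moments and both terms tend to zero in probability. For $\|D_\Delta-I\|$ this follows from chi-square tail bounds and a union bound. For the other term, each coordinate of $\Omega_\Delta a$ and $\Omega_\Delta b$ has variance $O(1/n)$, so $\mathbb E\|w^*-\mathbb Ew^*\|^2=O(1/n)$. By the Poincaré inequality, we may replace $\Theta$ by $\sqrt n\,\vartheta^\circ(\Delta)$ in (S14).

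Next write $\vartheta^\circ(\Delta)=\sum_{i=0}^j(-1)^i\bar a'\Delta^i\bar b+\mathrm{Rem}(\Delta)$. The derivative of $\mathrm{Rem}$ has norm at most $C\|\Delta\|^j$. For $\|\Delta\|<1/2$ this holds because $\mathrm{Rem}=\pm\bar a'\Delta^{j+1}(I+\Delta)^{-1}\bar b$, and otherwise it follows by bounding each term. By (S12), $n\mathbb V(\mathrm{Rem})=O(L^{-j-1})$.

The polynomial part contributes $(-1)^j\mathbb VT_j$ to the covariance. By the Cauchy–Schwarz inequality, the remainder contributes $O(L^{-j-1/2})+o(1)$. This proves (S14).

Summing (S14) gives $\operatorname{Cov}(\Theta,S)=\mathcal I+O(L^{-1/2})+o(1)$. The covariance of the two conditional expectations is $O(L^{-1/2})$, because $\mathbb V\Theta=O(1/L)$ and $\mathbb V\{\mathbb E(S\mid\mathcal O)\}\to\mathcal I$. Subtracting it completes the proof. ∎

## S4 Computing the estimator and its variance

For a set $A$ of blocks, let $P_A$ be the average of $\prod_{g\in A}(I-\eta S_g)$ over all orderings of $A$. Then $P_\emptyset=I$ and

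$$P_A=\frac1{|A|}\sum_{g\in A}(I-\eta S_g)P_{A\setminus\{g\}}.$$

The average of $Q$ over the orderings of a set $A$ of size $k$ is

$$\eta\sum_{l=0}^{k-1}\ \operatorname*{ave}_{g\in A,\ \tilde A\subset A\setminus\{g\},\ |\tilde A|=l}d(S_g)^{1/2}P_{\tilde A}\,d(S_g)^{1/2}.$$

Averaging these matrices over $A$ gives $\hat\Omega$. Averaging products of their bilinear forms over disjoint pairs of sets gives the second term of $\hat V$. The number of arithmetic operations is at most $4^K$ times a polynomial in $n_r$, which is polynomial when $K=O(\log n_r)$.
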